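\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\size}{\operatorname{size}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Approximating Social Welfare under Provider Viability:\\
A Traffic Reservation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system (RS) whose content providers leave when they receive too little traffic must decide which of them to keep. Mladenov et al.\ (2020) cast this decision as a constrained matching problem and state that it has a polynomial-time $1/e$-approximation. Their argument rests on a long path-exchange proof that welfare is submodular in the provider set. In this work, we give a short, self-contained proof of the approximation theorem, with the better factor $2/5$. We replace lower bounds on traffic by \emph{reservations} drawn from a common budget, after which an averaging argument takes the place of submodularity. We also prove their submodularity theorem, with arbitrary engagement weights, in a few lines of linear programming duality. Together with a standard knapsack algorithm, the two ideas yield the factor $1-1/e$, which is optimal unless $\mathrm{P}=\mathrm{NP}$.
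\end{abstract}

\section{Introduction}
\label{sec:intro}

The users of a \emph{recommender system (RS)} depend on its content providers, and the providers depend on the traffic that the RS sends them. An RS that always serves the best available match may starve niche providers and, once they leave, serve their audiences badly. \citet{mladenov} model this by giving each provider a \emph{viability threshold}. When user utility is additive, the best long-run policy solves a matching problem in which each provider receives either no traffic or at least its threshold. Their main result (their Theorem~1) is that this NP-hard problem has a polynomial-time approximation with factor $1/e$.

Their route passes through a structural result (their Theorem~2): the welfare attainable with a fixed set of providers is submodular in that set. For unit engagement weights, the proof compares three optimal matchings, decomposes their differences into two families of paths, and splices the paths into a fourth matching. General weights require a further reduction, which they outline and defer to an extended version. The step from submodularity to approximation also needs care, because welfare is not monotone and not every provider set is feasible.

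In this work, we prove the approximation theorem directly. We \emph{reserve} traffic for providers and treat each reservation as an upper bound on what its provider may receive. Two elementary lemmas show that such upper bounds can stand in for the thresholds, and that some new reservation always makes adequate progress. A greedy rule then attains the factor $2/5>1/e$. The whole argument is in Appendix~\ref{sec:proof_main}. It treats all query weights and thresholds at once, and the only outside fact it uses is that a linear program (LP) can be solved in polynomial time. Although the argument does not need submodularity, we give a short proof of that result too, and use it to reach the best possible factor.

\section{Challenges for Greedy Provider Selection}
\label{sec:challenges}

We begin by fixing notation. We then show why adding providers greedily is not enough, and define the objective that we optimize instead.

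\subsection{A Formalization of Viable Matchings}
\label{sec:formalization}

Let $J$ be a finite set of \emph{requests} and $\calC$ a set of $m$ \emph{providers}. Request $j$ carries $w_j\geq 0$ units of traffic and earns reward $a_{jc}\geq 0$ if it is served entirely by $c$. Provider $c$ has threshold $\nu_c\geq 0$. All data are rational, and $W=\sum_j w_j$ is the total traffic.\footnote{Non-negative rewards are the usual convention for a multiplicative guarantee. If the optimum were negative, no solution could attain $1/e$ times its value.} We discard providers with $\nu_c>W$ and assume that at least one remains.

A \emph{matching} $x$ sends a fraction $x_{jc}$ of request $j$ to provider $c$. Its \emph{welfare} is $\sum_{j,c}a_{jc}x_{jc}$, and the \emph{load} of $c$ is $\sum_j w_jx_{jc}$. The best welfare attainable with a nonempty set $C$ of viable providers is
\begin{equation}
\label{eq:g}
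\begin{aligned}
g(C)=\max_{x\geq 0}\quad & \sum_{j\in J}\sum_{c\in C}a_{jc}x_{jc}\\
\text{s.t.}\quad & \sum_{c\in C}x_{jc}=1 && \forall j\in J,\\
& \sum_{j\in J}w_jx_{jc}\geq \nu_c && \forall c\in C.
\end{aligned}
\end{equation}
We call $C$ \emph{feasible} if this LP is feasible, and set $g(C)=-\infty$ otherwise. The RS seeks
\begin{equation}
\label{eq:problem}
\OPT=\max_{\emptyset\neq C\subseteq\calC} g(C).
\end{equation}
This is Problem~(4) of \citet{mladenov}. In their notation, a request is a query--time pair $j=(q_u,t)$, with $w_j=\overline{Q}(q_u)$ and $a_{jc}=\alpha_t\bar r(q_u,c)$, and $C=\{c: y_c=1\}$. With unit weights and thresholds rounded up to integers, \eqref{eq:g} has an integral optimum, so our results also cover their deterministic matchings.

\subsection{Suboptimality of the Plain Greedy Rule}
\label{sec:example}

\citet{mladenov} propose to add the provider that increases $g$ the most, for as long as an improvement is possible. With unequal thresholds, this rule has no constant guarantee. Consider $n\geq 3$ requests of unit weight. Each has its own niche provider, with threshold $1$, which gives reward $1$ to that request and $0$ to the others. One more provider has threshold $n$ and gives reward $2/n$ to every request. The rule selects this last provider, obtains welfare $2$, and has no traffic left for anyone else. The niche providers together attain welfare $n$.

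Thus a provider must be charged for the traffic it ties up. The usual analysis of a cost-sensitive greedy rule does not apply to $g$, however. That analysis bounds the optimum by the value of the union of the current and optimal sets, and here the union may have lower welfare or be infeasible.

\subsection{Reserving Traffic for Providers}
\label{sec:plans}

A \emph{reservation} is a pair $\sigma=(c,s)$ consisting of a provider $c$ and a \emph{size} $s\geq\nu_c$. A \emph{plan} $E$ is a finite multiset of reservations. We write $\calC(E)$ for the providers that appear in $E$, $b_c(E)$ for the total size reserved for $c$, and $\size(E)=\sum_c b_c(E)$. The plan obtained by adding $\sigma$ to $E$ is $E+\sigma$. The \emph{value} of a plan is
\begin{equation}
\label{eq:F}
\begin{aligned}
F(E)=\max_{x\geq 0}\quad & \sum_{j\in J}\sum_{c\in \calC(E)}a_{jc}x_{jc}\\
\text{s.t.}\quad & \sum_{c\in \calC(E)}x_{jc}\leq 1 && \forall j\in J,\\
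& \sum_{j\in J}w_jx_{jc}\leq b_c(E) && \forall c\in \calC(E),
\end{aligned}
\end{equation}
where $x_{jc}=0$ for $c\notin\calC(E)$. Requests may now go partly unserved, and loads are bounded from above. Consequently $F$ is always finite, $F(\emptyset)=0$, and adding a reservation never decreases $F$.

\section{Approximating the Matching Optimization}
\label{sec:results}

We now state the three results and the idea behind each. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Constant Factor: A Greedy Reservation Algorithm}

\begin{theorem}
\label{thm:main}
A feasible solution of Problem~\eqref{eq:problem} with welfare at least $\frac25\OPT$, and hence at least $\frac1e\OPT$, can be computed in deterministic polynomial time.
\end{theorem}

The proof (see Appendix~\ref{sec:proof_main}) rests on two observations. First, a plan of size at most $W$ leaves enough traffic unserved to fill all of its reservations, so it yields a viable matching with no loss of value. Second, for any provider $c$, we can redirect to $c$ the share of each request that the optimum gives it. Summed over $c$, the gains from these moves equal the gap to $\OPT$ exactly. The algorithm repeatedly makes the reservation with the best gain per unit of size, and returns the best plan that it examined along the way.

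\subsection{Submodularity: A Dual Price Argument}

For the structural result we allow, as \citet{mladenov} do, the engagement generated by a request to depend on the provider. That is, we replace $w_j$ in \eqref{eq:g} by $w_{jc}$.

\begin{theorem}
\label{thm:submod}
Let the rewards and thresholds be arbitrary reals, and let the weights $w_{jc}$ be all non-negative or all non-positive. For feasible sets $S,T$ with $S\cap T\neq\emptyset$,
\begin{equation}
\label{eq:submod}
g(S\cup T)+g(S\cap T)\leq g(S)+g(T).
\end{equation}
If rewards and weights are non-negative, this also holds for disjoint feasible $S,T$, with $g(\emptyset)=0$.
\end{theorem}

Taking $S=C\cup\{c_0\}$ and $T=C\cup\{c_1\}$ gives their Theorem~2 in both its unit and its weighted form. The proof (see Appendix~\ref{sec:proof_submod}) constructs no matching. It takes optimal dual prices for $S$ and $T$, and uses their coordinatewise maximum and minimum to bound the two terms on the left.

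\subsection{Extensions and Limits of the Guarantee}
\label{sec:extensions}

A factor of $1/e$ might also be read as a \emph{loss} of at most a $1/e$ fraction of the optimum. This stronger statement is true as well.

\begin{theorem}
\label{thm:tight}
Theorem~\ref{thm:main} holds with $1-\frac1e$ in place of $\frac25$.
\end{theorem}

Theorem~\ref{thm:submod} with non-positive weights shows that $F$ is submodular, so the knapsack algorithm of \citet{sviridenko} can replace our greedy rule (see Appendix~\ref{sec:proof_tight}). Two further improvements are impossible unless $\mathrm{P}=\mathrm{NP}$.

\textbf{Better Factors:} Take an instance of maximum $k$-coverage with $n$ elements. Make each element a request of weight $1$, and add one request of weight $(k-1)n$ with zero rewards. Make each set a provider with threshold $n$ that gives reward $1$ to its elements and $0$ otherwise. A nonempty $C$ is feasible exactly when $|C|\leq k$. In that case $g(C)$ is the number of elements covered, by Lemma~\ref{lem:fill} below applied to the reservations $(c,n)$, $c\in C$. Hence no constant factor above $1-1/e$ is attainable \citep{feige}.

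\textbf{Provider-dependent Weights:} Take a graph without isolated vertices, with its edges as requests and its vertices as providers. Let $w_{jc}$ be $1$ if $c$ is an endpoint of $j$ and $0$ otherwise, and set $\nu_c=\deg(c)$ and $a_{jc}=w_{jc}/\deg(c)$. A viable vertex needs the whole of every incident edge. So the feasible sets are the nonempty independent sets, and $g(C)=|C|$ on them. Hence no constant factor is attainable in the generality of Theorem~\ref{thm:submod} \citep{zuckerman}.

\section{Related Work}
\label{sec:related}

The model, the $1/e$ statement and the submodularity of $g$ are due to \citet{mladenov}. The closest later work is that of \citet{huttenlocher}, who extend submodularity to users who receive several recommendations at once, a setting we do not treat. Working with a common threshold, they observe that feasibility is a knapsack constraint and invoke a continuous greedy algorithm for a constant factor. Our proof of Theorem~\ref{thm:main} needs neither submodularity nor continuous greedy. They also encode independent sets with vertices as creators and edges as users, to show hardness when users can leave. The last example of Sec.~\ref{sec:extensions} uses the same encoding.

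Thresholds of this kind are known in operations research as \emph{minimum quantities} \citep{krumke}. For unit-size items and bins that also have capacities, \citet{bender} obtain a $3.93$-approximation by randomized rounding. Topping up an underfilled bin with spare items is a natural repair in such problems, and we claim no novelty for that idea.

Our greedy rule adapts \textsc{Greedy+Max}, which \citet{greedymax} designed for monotone submodular maximization under a knapsack constraint. The ideas of examining every one-step extension of the greedy solution, and of setting aside the costliest element of the optimum in the analysis, are theirs. What we add is the passage to reservations and the redirection argument (Lemma~\ref{lem:redirect}), which supplies the inequality that they obtain from submodularity. The guessing step in Theorem~\ref{thm:tight} is the usual partial enumeration \citep{khuller,sviridenko}.

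Submodularity of assignment and transportation values is classical \citep{shapley,nwf}, and \citet{kulik} maximize such a value under a knapsack constraint to approximate a group assignment problem. Our proof of Theorem~\ref{thm:submod} is an instance of the principle of \citet{topkis} that minimization over a lattice preserves submodularity. \citet{friggstad} recently used the maximum and minimum of two dual solutions in the same way for facility location with matroid constraints. Their prices are attached to clients. Ours are attached to providers, which accommodates weighted lower bounds directly.

\section{Conclusion}

We have shown that the approximation theorem of \citet{mladenov} follows from two elementary operations on matchings: filling reservations with unserved traffic, and redirecting traffic to a single provider. Their submodularity theorem has a separate short proof through dual prices, and the two arguments together determine the optimal approximation factor. Whether reservations are equally useful for non-linear user utility is a natural question for future work.

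\appendix
\section{Algorithms and Proofs}
\label{sec:proofs}

\subsection{Greedy Reservation and Theorem~\ref{thm:main}}
\label{sec:proof_main}

\subsubsection{Preliminaries}

Fix an optimal provider set $O$ and a matching $x^*$ attaining $g(O)=\OPT$. Its loads $\ell_c$ satisfy $\ell_c\geq\nu_c$ for $c\in O$, and $\sum_{c\in O}\ell_c=W$. We use two lemmas, both proved in Sec.~\ref{sec:proof_lemmas}.

\begin{lemma}[Filling]
\label{lem:fill}
If $E$ is a nonempty plan with $\size(E)\leq W$, then $g(\calC(E))\geq F(E)$.
\end{lemma}

\begin{lemma}[Redirection]
\label{lem:redirect}
For each $c\in O$, let $\sigma_c=(c,s_c)$ be a reservation and let $\theta_c\geq 1$ satisfy $\theta_cs_c\geq\ell_c$. Then for every plan $E$,
\[
\OPT-F(E)\leq\sum_{c\in O}\theta_c\bigl(F(E+\sigma_c)-F(E)\bigr).
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Run Algorithm~\ref{alg:greedy} for every $o\in\calC$, and let $A$ be the largest value of any recorded plan. Return the solution of \eqref{eq:g} for the providers of that plan.

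\begin{algorithm}[h]
\caption{Greedy Reservation, given a guess $o$ of the provider in $O$ with the largest threshold}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\delta\gets (W-\nu_o)/(2m+1)$
\STATE \textbf{if} $\delta=0$, record the plan $\{(o,W)\}\cup\{(c,0):\nu_c=0\}$ and \textbf{stop}
\STATE $P\gets\{c:\nu_c\leq\nu_o\}$; \ for $c\in P$, let $s_c\gets\nu_c+\delta$ and $\sigma_c\gets(c,s_c)$
\STATE $E\gets\emptyset$
\WHILE{$\size(E)\leq 2m\delta$}
\STATE record $E+\sigma_c$ for every $c\in P$
\STATE $E\gets E+\sigma_c$ for a $c\in P$ maximizing the \emph{rate} $\bigl(F(E+\sigma_c)-F(E)\bigr)/s_c$ \ (repeats allowed)
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each iteration adds at least $\delta$ to $\size(E)$, so a run has at most $2m+1$ iterations, and we solve $\mathcal{O}(m^3)$ LPs of polynomial size in all. Every recorded plan has size at most $2m\delta+\nu_o+\delta=W$. By Lemma~\ref{lem:fill}, the output is feasible and has welfare at least $A$.

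Consider the run in which $o$ is a member of $O$ with the largest threshold, so that $O\subseteq P$. If $\delta=0$, then $\ell_o=W$ and every other $c\in O$ has $\ell_c=\nu_c=0$. Thus $x^*$ is feasible in \eqref{eq:F} for the recorded plan, and $A\geq\OPT$.

Otherwise, let $\rho\geq 0$ be the smallest rate chosen during the run. The final plan is recorded, has size above $2m\delta$, and gained at least $\rho$ per unit of size. Hence
\[
A\geq 2m\delta\rho .
\]
Let $E$ be the plan at the start of an iteration with rate $\rho$, and let $\Delta_c=F(E+\sigma_c)-F(E)$. The greedy choice gives $\Delta_c\leq\rho s_c$ for all $c\in O$. Also $F(E)+\Delta_o\leq A$, because $E+\sigma_o$ is recorded. Lemma~\ref{lem:redirect} with $\theta_c=(\ell_c+\delta)/s_c\geq 1$ now gives
\begin{align*}
\OPT&\leq \bigl(F(E)+\Delta_o\bigr)+(\theta_o-1)\Delta_o+\sum_{c\in O\setminus\{o\}}\theta_c\Delta_c\\
&\leq A+\rho\Bigl(\sum_{c\in O}(\ell_c+\delta)-s_o\Bigr)\\
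&\leq A+\rho\bigl(W-\nu_o+(m-1)\delta\bigr)
\;=\;A+3m\delta\rho\;\leq\;\tfrac52A .
\end{align*}
Since $5/2<e$, the theorem follows. \qed

\subsubsection{Proofs of Lemma~\ref{lem:fill} and Lemma~\ref{lem:redirect}}
\label{sec:proof_lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Let $x$ attain $F(E)$, with loads $L_c\leq b_c(E)$, and let $r_j=1-\sum_c x_{jc}$ be the unserved fraction of request $j$. The unserved traffic is
\[
R=\sum_j w_jr_j=W-\sum_{c}L_c\geq\sum_{c}\bigl(b_c(E)-L_c\bigr).
\]
So there is a probability vector $q$ on $\calC(E)$ with $q_cR\geq b_c(E)-L_c$ for every $c\in\calC(E)$. The matching $x_{jc}+r_jq_c$ serves every request in full and gives each such $c$ the load $L_c+q_cR\geq b_c(E)\geq\nu_c$. Its welfare is at least $F(E)$, because rewards are non-negative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:redirect}]
Let $x$ attain $F(E)$, and let $p_j=\sum_d a_{jd}x_{jd}$ be the reward that request $j$ earns under $x$. Fix $c\in O$ and put $z_j=x^*_{jc}/\theta_c\in[0,1]$. For every $j$, multiply row $j$ of $x$ by $1-z_j$ and then add $z_j$ to entry $(j,c)$. Row sums remain at most $1$, the load of $c$ grows by at most $\ell_c/\theta_c\leq s_c$, and no other load grows. The result is therefore feasible in \eqref{eq:F} for $E+\sigma_c$, so $F(E+\sigma_c)-F(E)\geq\sum_j z_j(a_{jc}-p_j)$. Multiplying by $\theta_c$, summing over $c\in O$, and using $\sum_{c\in O}x^*_{jc}=1$, we obtain
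\[
\sum_{c\in O}\theta_c\bigl(F(E+\sigma_c)-F(E)\bigr)\geq\sum_j\sum_{c\in O}x^*_{jc}(a_{jc}-p_j)=\OPT-F(E).\qedhere
\]
\end{proof}

\subsection{Dual Prices and Theorem~\ref{thm:submod}}
\label{sec:proof_submod}

For a nonempty set $C$ and prices $\lambda\in\mathbb{R}^C_{\geq 0}$ on the viability constraints, the dual objective of \eqref{eq:g} is
\[
D(C,\lambda)=\sum_{j}\max_{c\in C}\,(a_{jc}+w_{jc}\lambda_c)-\sum_{c\in C}\nu_c\lambda_c .
\]
By LP duality, $g(C)\leq D(C,\lambda)$ for every $\lambda$, with equality for some $\lambda$ when $C$ is feasible. Choose such optimal prices $\lambda$ for $S$ and $\mu$ for $T$. Let $M_j$ and $N_j$ be the $j$-th maxima in $D(S,\lambda)$ and $D(T,\mu)$.

On $S\cap T$, set $\lambda^\cup=\max(\lambda,\mu)$ and $\lambda^\cap=\min(\lambda,\mu)$ coordinatewise, exchanging $\max$ and $\min$ if the weights are non-positive. Extend $\lambda^\cup$ by $\lambda$ on $S\setminus T$ and by $\mu$ on $T\setminus S$. For $c\in S\cap T$, the number $w_{jc}\lambda^\cup_c$ is the larger of $w_{jc}\lambda_c$ and $w_{jc}\mu_c$, and $w_{jc}\lambda^\cap_c$ is the smaller. Hence the $j$-th maximum in $D(S\cup T,\lambda^\cup)$ equals $\max(M_j,N_j)$, and the $j$-th maximum in $D(S\cap T,\lambda^\cap)$ is at most $\min(M_j,N_j)$. These two sum to at most $M_j+N_j$. The threshold terms have the same total as before, since $\lambda^\cup+\lambda^\cap=\lambda+\mu$ on $S\cap T$. Therefore
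\[
g(S\cup T)+g(S\cap T)\leq D(S\cup T,\lambda^\cup)+D(S\cap T,\lambda^\cap)\leq D(S,\lambda)+D(T,\mu)=g(S)+g(T).
\]
If $S\cap T=\emptyset$ and rewards and weights are non-negative, then $M_j,N_j\geq 0$. So $\max(M_j,N_j)\leq M_j+N_j$, and the same chain holds with the terms for $S\cap T$ omitted. \qed

\subsection{The Optimal Factor and Theorem~\ref{thm:tight}}
\label{sec:proof_tight}

\subsubsection{Preliminaries}

We use the following theorem of \citet{sviridenko}. Let $f$ be a non-negative, non-decreasing, submodular set function that is computable in polynomial time, and let the elements have non-negative rational costs. Given a budget, a deterministic polynomial-time algorithm finds a set within the budget whose value is at least $1-1/e$ times that of the best such set.

The function $F$ has these properties on the subsets of any finite set of reservations. Only submodularity needs an argument. Regard each reservation $(c,s)$ as a separate provider with rewards $a_{jc}$, weights $-w_j$ and threshold $-s$. Add a provider $\bot$ whose rewards, weights and threshold are zero. In this instance $g(E\cup\{\bot\})=F(E)$: the provider $\bot$ absorbs the unserved fractions, and the column of $c$ in \eqref{eq:F} can be split among its reservations in proportion to their sizes (arbitrarily, if all are zero). Conversely, these columns can be merged. All sets $E\cup\{\bot\}$ are feasible and contain $\bot$, so Theorem~\ref{thm:submod} applies.

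\subsubsection{Proof of Theorem~\ref{thm:tight}}

Scale the weights and thresholds to integers. In the variables $w_jx_{jc}$, the requests with $w_j>0$ form a transportation problem in \eqref{eq:g} with integer supplies and demands. We may therefore choose $x^*$ so that its loads $\ell_c$ are integers. Let $\beta=1+\frac1{2m}$, and let $\mathcal{R}$ consist of all reservations $(c,s)$ with $\nu_c\leq s\leq W$ and $s\in\{\nu_c,1,\beta,\beta^2,\ldots\}$. It has polynomially many members, each of polynomial bit length.

For each $\sigma\in\mathcal{R}$, run Sviridenko's algorithm on the function $E\mapsto F(E+\sigma)-F(\{\sigma\})$ over $\mathcal{R}\setminus\{\sigma\}$, with sizes as costs and budget $W-\size(\{\sigma\})$. Add $\sigma$ to its output, and keep the best plan found. By Lemma~\ref{lem:fill}, it suffices to show that this plan has value at least $(1-1/e)\OPT$.

For $c\in O$, let $(c,s_c)$ be the largest reservation for $c$ in $\mathcal{R}$ with $s_c\leq\ell_c$. Since $\ell_c$ is either $0$ or at least $1$, we have $\ell_c\leq\beta s_c$. These reservations form a plan $E^*$ of size at most $W$. The matching $x^*/\beta$ is feasible in \eqref{eq:F} for $E^*$, so $\beta F(E^*)\geq\OPT$. By submodularity, some $\sigma\in E^*$ has $F(\{\sigma\})\geq F(E^*)/m$. In the run for this $\sigma$, the set $E^*\setminus\{\sigma\}$ is within the budget, so the plan found has value at least
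\begin{align*}
F(\{\sigma\})+\Bigl(1-\frac1e\Bigr)\bigl(F(E^*)-F(\{\sigma\})\bigr)
&\geq\Bigl(1-\frac1e\Bigr)\Bigl(1+\frac1{(e-1)m}\Bigr)F(E^*)\\
&\geq\Bigl(1-\frac1e\Bigr)\beta F(E^*)\;\geq\;\Bigl(1-\frac1e\Bigr)\OPT ,
\end{align*}
where the middle step uses $e-1<2$. \qed

\end{document}
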